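# Exact Privacy–Accuracy Trade-offs in Linear Multitask Networks via Noise Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a linear multitask network, an agent cannot protect its task by keeping silent, because the task can be computed from what the other agents transmit. We ask how much accuracy the privacy demand of one agent must cost the others. We allow all interactive strategies, let a listener record every message, and give each agent its own budget for the information leaked about its task. For almost every band or fully coupled network with $r$ free tasks, we find the optimal cumulative estimation error in closed form, to leading order. The strictest demand is passed on to the other agents, but divided by $r$. For scalar tasks, linear strategies with Gaussian privacy noise pass it on undivided. The optimum is attained by discrete noises that align at the tolerant agents and spread out at the strict ones. We show that the formula can fail for rational constraints. For a single network-wide budget, we determine the optimal error of every linear multitask network up to an additive constant.

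**Index Terms**—Distributed strategies, multitask networks, inference privacy, interference alignment, Brascamp–Lieb inequality.

## I. Introduction

Agents whose tasks obey known linear constraints estimate them more accurately by exchanging estimates and projecting onto the constraints [1]. Wang, Tay, Wei and Wang [2] added privacy to this setting. In their adapt-then-project (ATP) strategy, each agent has its own privacy threshold, and meets it by adding noise to its own transmissions. Their constraint concerns one message of one agent. However, the relations that make cooperation useful also allow a listener to infer a task from the messages of *other* agents. The thresholds are therefore coupled, and a single strict agent may restrict the whole network.

Several neighboring problems have been studied. The works [3], [4] relate distortion to per-sample leakage when the states are drawn afresh for each sample. The work [5] designs sanitization mechanisms for multi-agent linear estimation. The works [6], [7] bound the leakage of consensus and aggregation protocols. To our knowledge, neither these works nor [2] give a limit, valid for all strategies, on learning linearly related tasks under individual privacy demands.

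Our objective is to find this limit. Consider $N$ tasks of length $m$, any $r$ of which determine the rest. Over $n$ instants, the normalized cumulative error is about $Nm\log n$ without cooperation and $rm\log n$ with full cooperation. The data of agent $k$ carry about $\frac m2\log n$ nats on its task. Suppose that it demands that a fraction $\rho_k$ of this amount be withheld from the listener, where $\rho_1\le\dots\le\rho_N$. We prove that, for almost all constraint coefficients, the least error is $(\mathcal C(\rho)+o(1))\,m\log n$, where

$$\mathcal C(\rho)=r+\sum_{k=r+1}^N\max\Big\{\rho_k,\frac{\rho_N}{r}\Big\}.\tag{1}$$

For scalar tasks, linear strategies with Gaussian noise achieve only $r+(N-r)\rho_N$ against a listener who knows the regressors. Under such strategies, one fully private agent removes the entire leading-order benefit of cooperation. We also show that "almost all" cannot be replaced by "all", and we solve the problem with a network-wide budget for arbitrary constraints.

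Several tools are borrowed. The monomial constellations come from interference alignment [8], [9]. They were used for jamming in wiretap channels in [10], where structured signals were already known to beat Gaussian ones [11]. A loss at rational coefficients was found for interference channels in [12]. Our lower bound combines the link between cumulative risk and mutual information [13] with the rectangle property of communication protocols [14]. We also use theorems from [15] and [16], and an argument of Katz and Tao [17].

Section II formulates the problem. Section III presents the strategy, and Section IV constructs its noises. Section V proves optimality, Section VI gives examples, and Section VII concludes. Two proofs are deferred to the supplementary material.

*Notations:* We write $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy, and $\|x\|_J^2=x^{\mathsf T}Jx$. Logarithms are natural. For a subspace $H$, the vector $\theta_H$ is the orthogonal projection of $\theta$ onto $H$, and $H'\ominus H=H'\cap H^\perp$. The positive constants $c,C$ may change between lines. They never depend on $n$, and in lower bounds they do not depend on the strategy. Throughout, $n$ is sufficiently large.

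## II. Linear Multitask Networks

Agent $k\in\{1,\dots,N\}$ has a task $w_k^o\in\mathbb R^{M_k}$. At instants $i=1,\dots,n$, it observes a regressor $u_k(i)$ and

$$d_k(i)=u_k^{\mathsf T}(i)w_k^o+v_k(i).$$

Let $w^o=\operatorname{col}\{w_k^o\}$ and $M=\sum_kM_k$. We use the Gaussian case of the model in [2], with known statistics.

**Assumption 1** (Data). *The variables $u_k(i)\sim\mathcal N(0,R_{u,k})$ and $v_k(i)\sim\mathcal N(0,\sigma_{v,k}^2)$ are independent of each other and of $w^o$. The matrix $J_k=R_{u,k}/\sigma_{v,k}^2$ is positive definite.*

**Assumption 2** (Tasks). *The vector $w^o$ has a nondegenerate Gaussian law on the solution set of the linear constraints, which has dimension $L$. The covariance $W_{kk}$ of each $w_k^o$ is positive definite.*

After subtracting means, the constraints are homogeneous and $w_k^o=V_k\theta$ with $\theta\sim\mathcal N(0,I_L)$. Let $F_k\subset\mathbb R^L$ be the row space of $V_k$. Then $\dim F_k=M_k$, and the $F_k$ span $\mathbb R^L$.

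Each agent has an independent private random seed. Let $\mathcal Y_k(i)$ consist of the seed of agent $k$ and its data up to instant $i$. In a *strategy*, the agents broadcast finitely many messages at each instant, in a fixed order. Each message is an arbitrary measurable function of the sender's $\mathcal Y_k(i)$ and the earlier messages. Let $\Pi_i$ be the transcript up to instant $i$. The estimate $w_k(i)$ is any function of $(\mathcal Y_k(i),\Pi_i)$. A strategy may depend on $n$, and any connected graph can implement it by relaying.

We define the cumulative error and the leakages by

$$\mathcal E_n=\sum_{i=0}^{n-1}\sum_{k=1}^N\mathbb E\|w_k^o-w_k(i)\|_{J_k}^2,\qquad \mathcal I_k=I(w_k^o;\Pi_n),\qquad \mathcal I=I(w^o;\Pi_n).$$

For individual budgets, we consider constraints of the form simulated in [2]. Thus $M_k=m$, and

$$\sum_{k=1}^N D_{qk}w_k^o=0,\qquad q=1,\dots,N-r,$$

with scalars $D_{qk}$ and $1\le r<N$. In a *fully coupled network*, all entries of $D$ are free. In a *band network*, $D_{qk}=0$ unless $q\le k\le q+r$, so that $r=1$ gives a line network. "Almost every" refers to Lebesgue measure on the free entries.

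The network is in *general position* if all maximal minors of $D$ are nonzero. In that case, for every set $B$ of $r$ agents, the constraints are equivalent to

$$w_k^o=\sum_{j\in B}a^B_{kj}w_j^o,\qquad k\notin B.\tag{2}$$

Given $\rho\in[0,1]^N$, we seek

$$\mathcal C(\rho)=\inf\ \limsup_{n\to\infty}\frac{\mathcal E_n}{m\log n}\quad\text{s.t.}\quad\limsup_{n\to\infty}\frac{\mathcal I_k}{\frac m2\log n}\le1-\rho_k\ \text{ for all }k,\tag{3}$$

where the infimum is over sequences of strategies. We relabel the agents so that $\rho_1\le\dots\le\rho_N$, and write $a=a^{\{1,\dots,r\}}$.

*Remark 1:* The quantity $\mathcal E_n$ is the area under the learning curve of the excess mean-square error, in units of the measurement noise. If all $J_k$ equal the same multiple of the identity, it is proportional to the cumulative network mean-square deviation.

*Remark 2:* As in the privacy constraint of [2], the listener has no measurements of its own. Unlike there, it hears all agents at all times. The agents share no secret keys.

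## III. Masked Adapt-Then-Project Strategy

In this section, the network is in general position. We describe a strategy and analyze it under the following assumption, which Section IV shows how to meet. Fix $\epsilon>0$ and levels $\tau_k\in(0,1]$.

**Assumption 3** (Privacy noise). *Agents $j\le r$ draw independent vectors $s_j\in\mathbb R^m$ once, from their seeds. For $k>r$, let $s_k=\sum_{j\le r}a_{kj}s_j$. For every $k$, the entries of $s_k$ are i.i.d. on a known finite set $\Lambda_k\subset[-C,C]$, and:*

*(a) distinct points of $\Lambda_k$ are at least $c\,n^{-(\tau_k+\epsilon)/2}$ apart;*

*(b) each point has probability at most $n^{-(\tau_k-\epsilon)/2}$.*

The vector $s=\operatorname{col}\{s_k\}$ satisfies the constraints. An agent $k>r$ does not know $s_k$ initially.

### A. Description of the Strategy

All estimates are zero before instant $i_0=M+2$. Agents $j\le r$ are *active* from $i_0$ on, and set $\hat s_j=s_j$. Agent $k>r$ becomes active at instant $n_k=\lceil n^{\tau_k+2\epsilon}\rceil$, if $n_k\le n$. Each instant $i\ge i_0$ has four steps.

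1. **Adaptation.** Each agent computes the least-squares estimate $\psi_k(i)$ from its own data.
2. **Decoding.** If $i=n_k$, agent $k$ listens to the current messages of agents $1,\dots,r$. It rounds each entry of $\sum_{j\le r}a_{kj}(\psi_j(i)+s_j)-\psi_k(i)$ to the nearest point of $\Lambda_k$, and calls the result $\hat s_k$.
3. **Exchange.** The active agents broadcast $\psi_k(i)+\hat s_k$, with agents $1,\dots,r$ speaking first.
4. **Projection.** Each active agent projects the stacked messages onto the $rm$-dimensional space of possible tasks of the active agents. The projection is orthogonal for the weight $J=\operatorname{diag}\{J_k\}$. The agent takes its own block and subtracts $\hat s_k$ to obtain $w_k(i)$. Inactive agents use $w_k(i)=\psi_k(i)$.

### B. Cumulative Error

We recall standard facts on Gaussian least squares, valid for any $M_k$. The errors $z_k(i)=\psi_k(i)-w_k^o$ have zero mean, and are independent across agents and of $w^o$. With $G_k(i)=\sigma_{v,k}^{-2}\sum_{j\le i}u_k(j)u_k^{\mathsf T}(j)$, the inverse Wishart formula gives

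$$\mathbb E\,z_k(i)z_k^{\mathsf T}(i)=\mathbb E\,G_k(i)^{-1}=\frac{J_k^{-1}}{i-M_k-1}.\tag{4}$$

Hence, for the stacked errors $z(i)$ of any set of agents and any fixed $J$-orthogonal projection $P$,

$$\mathbb E\|Pz(i)\|_J^2\le\frac{\operatorname{rank}P}{i-M-1}.\tag{5}$$

Each entry of $J_k^{1/2}z_k(i)$ is distributed as a standard Gaussian divided by an independent $\chi_{i-M_k+1}$ variable. Thus $\mathbb E\|z_k(i)\|^p=O(i^{-p/2})$ for each fixed $p>0$.

**Proposition 1.** *Under Assumptions 1–3, the strategy satisfies*

$$\mathcal E_n\le m\Big(r+\sum_{k>r}(\tau_k+2\epsilon)\Big)\log n+C.$$

*Proof.* Let $e_k=\hat s_k-s_k$, with $e_k=0$ if agent $k$ never becomes active. The vector rounded in step 2 equals $s_k+\sum_ja_{kj}z_j(n_k)-z_k(n_k)$. Assumption 3(a) and Markov's inequality with $p=2/\epsilon$ give

$$\mathbb P(e_k\ne0)\le C\big(n_k\,n^{-\tau_k-\epsilon}\big)^{-p/2}\le C/n.\tag{6}$$

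Since $e=\operatorname{col}\{e_k\}$ is bounded, $\mathbb E\|e\|_J^2\le C/n$.

Restrict all vectors to the active agents, and let $P$ be the projection in step 4. It fixes $w^o+s$, so the stacked estimation error is $Pz(i)-(I-P)e$. These two terms are $J$-orthogonal. By (5), the active agents contribute at most $rm/(i-M-1)+C/n$ at instant $i$. An inactive agent contributes at most $m/(i-M-1)$, and only while $i<n_k$. Summing over $i$ proves the claim. ∎

### C. Leakage

**Proposition 2.** *Under Assumptions 1–3, for every $k$,*

$$\mathcal I_k\le\frac m2(1-\tau_k+2\epsilon)\log n+C.$$

*This remains true if all regressors are made public.*

*Proof.* Let $\widetilde{\mathcal Y}$ consist of all regressors and all shifted observations $d_\ell(i)+u_\ell^{\mathsf T}(i)s_\ell$. These are the data that the tasks $w^o+s$ would have produced. The transcript is a function of $(\widetilde{\mathcal Y},e)$. By Assumption 3(a), $\log|\Lambda_\ell|\le C\log n$. Together with (6), this shows that $e$ has bounded Shannon entropy. Therefore

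$$\mathcal I_k\le I(w_k^o;\widetilde{\mathcal Y})+C.$$

Choose a set $B$ of $r$ agents containing $k$, and let $\phi=\operatorname{col}\{w_j^o+s_j\}_{j\in B}$. By (2), the conditional law of $\widetilde{\mathcal Y}$ given $(w^o,s)$ depends only on $\phi$. Call it $\mathbb P_\phi$. Let $\phi'=\phi+\xi$, where $\xi$ is independent and uniform on $[0,n^{-1/2}]^{rm}$. Then

$$I(w_k^o;\widetilde{\mathcal Y})\le I(w_k^o;\phi')+I(\phi;\widetilde{\mathcal Y}\mid\phi').$$

The last term is at most $\mathbb E\,\mathrm{KL}(\mathbb P_\phi\|\mathbb P_{\phi'})\le Cn\,\mathbb E\|\xi\|^2\le C$.

For the first term, $h(\phi')\le C$ because $\phi'$ has bounded second moments. We apply the chain rule with block $k$ first, and condition the other blocks further on $(s,\xi)$. This gives

$$h(\phi'\mid w_k^o)\ge h(s_k+\xi_k)+h(w^o_{B\setminus\{k\}}\mid w_k^o)\ge h(s_k+\xi_k)-C.$$

By Assumption 3(a) and $\tau_k\le1$, an interval of length $n^{-1/2}$ contains at most $Cn^{\epsilon/2}$ points of $\Lambda_k$. By Assumption 3(b), each entry of $s_k+\xi_k$ then has density at most $Cn^{(1-\tau_k+2\epsilon)/2}$. The $m$ entries are independent, so

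$$-h(s_k+\xi_k)\le\frac m2(1-\tau_k+2\epsilon)\log n+C.\qquad∎$$

## IV. Privacy Noise Design

The level $\tau_k$ sets both the privacy of agent $k$ and the time that it must wait. We need to control $N$ levels with only $r$ independent noises.

The idea is visible for scalar tasks $x,\ y,\ x+y,\ x+\alpha y$. Let $s_1,s_2$ be uniform on a grid of $n^{1/4}$ equally spaced points in $[-1,1]$. Then $s_1+s_2$ takes only about $n^{1/4}$ values, and agent 3 decodes it after about $\sqrt n$ instants. For typical $\alpha$, the noise $s_1+\alpha s_2$ takes about $\sqrt n$ well-separated values, which hides the fourth task. We now extend this to general networks and levels.

### A. Separation

We use the following case of the Kleinbock–Margulis theorem [15, Theorem A]. Let $1,f_1,\dots,f_p$ be real analytic functions on a connected open set, linearly independent over $\mathbb R$. For almost every point $a$ and every $\eta>0$, there is $c>0$ such that

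$$\Big|y_0+\sum_{j=1}^py_jf_j(a)\Big|\ge c\|y\|_\infty^{-p-\eta}\qquad\text{for all nonzero }y\in\mathbb Z^{p+1}.$$

For an array $\nu=(\nu_{kj})$ of nonnegative integers, write $a^\nu=\prod_{k,j}a_{kj}^{\nu_{kj}}$.

**Lemma 1.** *Almost every band network and almost every fully coupled network is in general position and has the following property. For every $B$, every finite set $\mathcal T$ of arrays and every $\eta>0$, there is $c>0$ such that*

$$\Big|\sum_{\nu\in\mathcal T}y_\nu\,(a^B)^\nu\Big|\ge c\|y\|_\infty^{-(|\mathcal T|-1)-\eta}\qquad\text{for all nonzero }y\in\mathbb Z^{\mathcal T}.\tag{7}$$

*Proof.* Divide by one of the monomials and apply the quoted theorem on each orthant. There are countably many sets $\mathcal T$, so (7) holds for all of them outside a null set of matrices $a^B$.

It remains to pass from $a^B$ to $D$. Almost every $a^B$ defines a network in general position. In such a network, any $r+1$ consecutive tasks satisfy a relation with nonzero coefficients. These $N-r$ relations form a band matrix of full rank that defines the same network.

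Hence, in both families, no maximal minor of $D$ vanishes identically, and the rational map $D\mapsto a^B$ has an image of positive measure. By Sard's theorem, its differential is onto at some point, and therefore outside a proper algebraic set. Preimages of null sets are thus null. ∎

### B. Partial Alignment

**Lemma 2.** *Suppose that (7) holds. Let $\tau_1=\dots=\tau_r=t\in(0,1]$, and let $t\le\tau_k\le\min\{rt,1\}$ for $k>r$. For every $\epsilon>0$, there are zero-mean noises satisfying Assumption 3.*

*Proof.* For a finite set $S\subset\mathbb Z_{\ge0}^r$, let $S^+$ be the union of its translates by the $r$ unit vectors. The ratio $|S^+|/|S|$ equals $r$ for a single point, and tends to $1$ for large cubes. For a union of widely separated cubes and points, it is the weighted average of their ratios. The possible ratios are therefore dense in $[1,r]$.

For each $k>r$, choose $S_k$ whose ratio $\kappa_k$ satisfies $|t\kappa_k-\tau_k|\le\epsilon/2$. Let $\mathcal S=\prod_{k>r}S_k$, regarded as a set of arrays, and let $K=|\mathcal S|$. Let $\mathbf 1_{kj}$ be the array with a single one in position $(k,j)$. Define

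$$\mathcal T_k=\bigcup_{j\le r}(\mathcal S+\mathbf 1_{kj}),\qquad k>r.$$

For $k\le r$, let $\mathcal T_k=\mathcal S$ and $\kappa_k=1$. In both cases, $|\mathcal T_k|=\kappa_kK$.

We describe one entry of the noises and use $m$ independent copies. Let $Q=\lceil n^{t/(2K)}\rceil$. Agent $j\le r$ draws independent integers $x_{j,\nu}$ uniformly from $[-Q,Q]$ and sets

$$s_j=\frac1Q\sum_{\nu\in\mathcal S}x_{j,\nu}\,a^\nu.$$

Since $a_{kj}a^\nu=a^{\nu+\mathbf 1_{kj}}$, for every $k$ we have

$$s_k=\frac1Q\sum_{\nu\in\mathcal T_k}y_{k,\nu}\,a^\nu,\qquad y_{k,\nu}\in\mathbb Z\cap[-rQ,rQ].$$

In particular, $s_k$ is bounded uniformly in $n$.

Apply (7) with $\eta=\epsilon/2$, and use $Q\le2n^{t/(2K)}\le2\sqrt n$. Distinct coefficient vectors give values of $s_k$ at distance at least

$$cQ^{-\kappa_kK-\eta}\ge c\,n^{-(t\kappa_k+\eta)/2}\ge c\,n^{-(\tau_k+\epsilon)/2}.$$

This proves (a).

For fixed $k$, the $y_{k,\nu}$ are sums over disjoint nonempty groups of the $x_{j,\nu}$. They are therefore independent, and each takes any given value with probability at most $1/Q$. Since $s_k$ determines them, each value of $s_k$ has probability at most $Q^{-\kappa_kK}\le n^{-t\kappa_k/2}$. This proves (b). ∎

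## V. Performance Limits

### A. Bounds for Arbitrary Strategies

The next two lemmas hold for every network satisfying Assumptions 1 and 2, and for every strategy. For a subspace $H\subset\mathbb R^L$, let $f(H)=I(\theta_H;\Pi_n)$. Then $\mathcal I_k=f(F_k)$ and $\mathcal I=f(\mathbb R^L)$.

**Lemma 3.** *For fixed subspaces $H,H'$:*

*(a) if $H\subset H'$, then $0\le f(H')-f(H)\le\frac12(\dim H'-\dim H)\log n+C$;*

*(b) $f(H)+f(H')\le f(H+H')+f(H\cap H')+C$.*

*Proof.* (a) Let $E=H'\ominus H$, and let $\mathcal Y$ consist of all data and seeds. Orthogonal components of $\theta$ are independent, so

$$f(H')-f(H)=I(\theta_E;\Pi_n,\theta_H)\le I(\theta_E;\mathcal Y,\theta_{E^\perp}).$$

The right side equals $\frac12\mathbb E\log\det(I+G)$, where $G$ is the compression of $\sum_kV_k^{\mathsf T}G_k(n)V_k$ to $E$. Since $\mathbb EG_k(n)=nJ_k$, Jensen's inequality gives the bound.

(b) Let $H_0=H\cap H'$, $A=\theta_{H\ominus H_0}$, $A'=\theta_{H'\ominus H_0}$ and $Z=(\Pi_n,\theta_{H_0})$. Then

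$$f(H)+f(H')-f(H+H')-f(H_0)=I(A;Z)+I(A';Z)-I(A,A';Z)\le I(A;A').$$

The last quantity is a finite constant, because $H\ominus H_0$ and $H'\ominus H_0$ intersect trivially. ∎

In particular, all leakages are finite. The next lemma shows that the agents gain only to the extent that the transcript reveals the same information about several tasks.

**Lemma 4.** *Every strategy satisfies*

$$\mathcal E_n\ge M\log n-2\Big(\sum_{k=1}^N\mathcal I_k-\mathcal I\Big)-C.\tag{8}$$

*Proof.* List the messages as $\pi_1,\pi_2,\dots$, and let $\pi_{<\ell}$ denote those before $\pi_\ell$. Fix $k$. We claim that, for every $\ell$,

$$\mathcal Y_k(n)\ \text{ and }\ \big(w^o,\{\mathcal Y_j(n)\}_{j\ne k}\big)\ \text{ are independent given }(w_k^o,\pi_{<\ell}).\tag{9}$$

For $\ell=1$, this follows from the model. Given the earlier messages, each new message is a function of just one of the two sides. Conditioning on it preserves their independence, so (9) follows by induction.

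We expand $I(w_k^o;\mathcal Y_k(n),\Pi_n)$ by the chain rule, in the order in which agent $k$ obtains its information. Its seed, its regressors and its own messages contribute zero.

Let $\zeta_k(i)=\mathbb E\|w_k^o-w_k(i)\|_{J_k}^2$. The residual $d_k(i)-u_k^{\mathsf T}(i)w_k(i-1)$ has second moment $\sigma_{v,k}^2(1+\zeta_k(i-1))$. By the Gaussian maximum-entropy bound, the observation $d_k(i)$ contributes at most

$$\tfrac12\log(1+\zeta_k(i-1))\le\tfrac12\zeta_k(i-1).$$

A message $\pi_\ell$ sent by another agent at instant $i$ contributes

$$I(w_k^o;\pi_\ell\mid\mathcal Y_k(i),\pi_{<\ell})\le I(w_k^o,\mathcal Y_k(i);\pi_\ell\mid\pi_{<\ell})=I(w_k^o;\pi_\ell\mid\pi_{<\ell}),$$

where the equality uses (9). These bounds sum to $\mathcal I_k-\mathcal L_k$, where

$$\mathcal L_k=\sum_{\ell\text{ sent by }k}I(w_k^o;\pi_\ell\mid\pi_{<\ell})=\sum_{\ell\text{ sent by }k}I(w^o;\pi_\ell\mid\pi_{<\ell}),$$

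again by (9). In particular, $\sum_k\mathcal L_k=\mathcal I$. We have shown that

$$I(w_k^o;\mathcal Y_k(n))\le\frac12\sum_{i=0}^{n-1}\zeta_k(i)+\mathcal I_k-\mathcal L_k.$$

By Jensen's inequality and (4), the left side is

$$\tfrac12\mathbb E\log\det\big(I+W_{kk}G_k(n)\big)\ge\tfrac12\log\det W_{kk}-\tfrac12\log\det\mathbb E\,G_k(n)^{-1}\ge\tfrac{M_k}2\log n-C.$$

Summing over $k$ gives (8). ∎

### B. Individual Privacy Budgets

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every network in general position and all $0\le\rho_1\le\dots\le\rho_N\le1$,*

$$\mathcal C(\rho)\ge r+\sum_{k=r+1}^N\max\Big\{\rho_k,\frac{\rho_N}r\Big\}.$$

*Equality holds for almost every band network and almost every fully coupled network. The exceptional set depends neither on the demands nor on the covariances.*

*Proof.* Consider strategies that meet the budgets in (3), and define

$$\beta_k=1-\frac{\mathcal I_k}{\frac m2\log n},\qquad\beta=r-\frac{\mathcal I}{\frac m2\log n}.$$

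Then $\beta_k\ge\rho_k-o(1)$, and Lemma 4 becomes

$$\frac{\mathcal E_n}{m\log n}\ge r+\sum_k\beta_k-\beta-o(1).\tag{10}$$

For any set $B$ of $r$ agents, $\mathbb R^L$ is the direct sum of the $F_j$ with $j\in B$. Lemma 3(b) gives $\sum_{j\in B}\mathcal I_j\le\mathcal I+C$. Lemma 3(a) gives $\mathcal I-\mathcal I_k\le\frac m2(r-1)\log n+C$. Thus, for all $k$ and $B$,

$$\beta_k-o(1)\le\beta\le\sum_{j\in B}\beta_j+o(1).\tag{11}$$

Sort the $\beta_k$ as $\beta_{(1)}\le\dots\le\beta_{(N)}$, so that $\beta_{(k)}\ge\rho_k-o(1)$. Let $B$ index the $r$ smallest. By (11), the right side of (10) is at least $r+\sum_{k>r}\beta_{(k)}-o(1)$. Also by (11),

$$\rho_N\le\beta+o(1)\le r\beta_{(r)}+o(1).$$

Hence $\beta_{(k)}\ge\max\{\rho_k,\rho_N/r\}-o(1)$ for $k>r$, which proves the lower bound.

For the upper bound, take a network as in Lemma 1. Since $\mathcal C$ is monotone and the formula is continuous, we may assume that $\rho_N>0$. Let

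$$t=\max\{\rho_r,\rho_N/r\},\qquad\tau_k=\max\{\rho_k,t\}.$$

These levels satisfy the hypotheses of Lemma 2, and $\tau_k=\max\{\rho_k,\rho_N/r\}$ for $k>r$. Apply Propositions 1 and 2, and let $\epsilon\to0$ slowly enough with $n$ that their constants are $o(\log n)$. The resulting strategies meet the budgets and attain the bound. ∎

### C. Gaussian Privacy Noise

Call a strategy *Gaussian* if the conditional law of $w^o$ given $\Pi_n$ is almost surely Gaussian. This covers strategies that disclose their regressors and whose messages are linear in the observations, the earlier messages and Gaussian privacy noises. The noises may have any deterministic powers and any correlation over time. An example is ATP [2] with such noises, when the listener knows the regressors. Disclosing the regressors does not change Theorem 1, by Proposition 2.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $m=1$, and that the network is in general position. The infimum in (3) over Gaussian strategies is $r+(N-r)\rho_N$.*

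*Proof.* Fix a value of the transcript. Let $\gamma_k$ be the conditional variance of $w_k^o$, and let $\iota_k=\frac12\log(W_{kk}/\gamma_k)$. Let $\iota$ be the prior entropy of $\theta$ minus its entropy given this value. The expectations of $\iota_k$ and $\iota$ are $\mathcal I_k$ and $\mathcal I$.

Let $B$ index the $r$ smallest $\gamma_k$. Subadditivity of entropy gives $\sum_{j\in B}\iota_j\le\iota+C$. By (2), for every $k\notin B$,

$$\gamma_N\le C\max_{j\in B}\gamma_j\le C\gamma_k,$$

so $\iota_k\le\iota_N+C$. Hence $\sum_k\iota_k-\iota\le(N-r)\iota_N+C$. Taking expectations and applying Lemma 4 gives the lower bound.

To attain it, one agent broadcasts a coin toss. With probability $1-\rho_N$, all agents publish their data and project their estimates onto the constraints. Otherwise, all stay silent. Lemma 3(a) bounds the leakages, and (5) bounds the error. ∎

### D. A Network-Wide Privacy Budget

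We now allow arbitrary constraints and task lengths. For a subspace $H\subset\mathbb R^L$, let

$$g(H)=\sum_k\dim(H\cap F_k)-\dim H.$$

Start from $H_0=\{0\}$. Choose $H_j\supsetneq H_{j-1}$ to maximize

$$\mu_j=\frac{g(H_j)-g(H_{j-1})}{\dim H_j-\dim H_{j-1}},$$

and continue until $H_j=\mathbb R^L$. This is the Harder–Narasimhan construction [18] applied to the subspaces $F_k$.

The slopes $\mu_j$ are nonincreasing, since otherwise $H_{j+1}$ would be a better choice than $H_j$. The last slope is nonnegative, since the images of the $F_k$ span the last quotient. Let $\Phi$ be the piecewise linear function on $[0,L]$ that joins the points $(\dim H_j,g(H_j))$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Uniformly in $\lambda\in[0,L]$,*

$$\inf\Big\{\mathcal E_n:\ \mathcal I\le\frac\lambda2\log n\Big\}=\big(M-\Phi(\lambda)\big)\log n+O(1).$$

*Proof.* See Section 1 of the supplementary material. ∎

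## VI. Examples

### A. Line Network

For $r=1$, formula (1) is $1+(N-1)\rho_N$. Every task determines all the others, and the strictest demand applies to every agent.

### B. Dense Network

Take a fully coupled network with $N=12$ scalar tasks and four constraints, so that $r=8$. These are the numbers of agents and constraints in the dense experiment of [2]. Let one agent demand $\rho_{12}=1$ and the others nothing. For almost all coefficients, Theorems 1 and 2 give the following values.

| Setting | Coefficient of $\log n$ in $\mathcal E_n$ |
|---|---|
| No privacy demand | $8$ |
| Optimal private strategy | $9.375$ |
| Best Gaussian private strategy | $12$ |
| No cooperation | $12$ |

### C. A Network With Rational Coefficients

Consider the band network $w_1^o+w_2^o-w_3^o=0$, $2w_2^o-w_3^o+w_4^o=0$, with $m=1$. Its tasks are $x,\ y,\ x+y,\ x-y$, and it is in general position. For $\rho=(0,0,0,1)$, formula (1) gives $7/2$.

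**Proposition 3.** *For this network, $\mathcal C(0,0,0,1)\ge18/5$.*

*Proof.* See Section 2 of the supplementary material. ∎

Almost every perturbation of the coefficients has the value $7/2$. The optimal trade-off is therefore a discontinuous function of the constraints.

## VII. Conclusion

We have determined what individual privacy demands cost in almost every band or fully coupled multitask network. The strictest demand reaches the other agents divided by the number of free tasks, and aligned discrete noises attain this limit. We have also found the cost of a network-wide budget for arbitrary linear constraints.

Theorem 1 is a leading-order result. Its strategy needs exact coefficients, and may need very long horizons before it outperforms Gaussian noise. We have not determined the individual trade-off outside general position, its exact value at exceptional coefficients, or the trade-off against a listener that is itself an agent.

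# Supplementary Material

## 1. Proof of Theorem 3

We first state an entropy form of the Brascamp–Lieb inequality. The passage to entropies is due to [19], and a related inequality over a bounded range of scales appears in [20].

**Lemma 1.1.** *Let $E_1,\dots,E_N$ be subspaces of a Euclidean space $E$, and let $\mu\ge0$. Suppose that*

$$\sum_k\dim(U\cap E_k)\le(1+\mu)\dim U$$

*for all subspaces $U\subset E$, with equality for $U=E$. Then there is $C$ such that*

$$(1+\mu)h(X)\le\sum_kh(X_{E_k})+C$$

*for every random vector $X$ in $E$ with finite entropy and second moment. Terms with $E_k=\{0\}$ are omitted.*

*Proof.* Let $p=1/(1+\mu)$, and let $P_k$ be the orthogonal projection onto $E_k$. We have $\dim P_kU=\dim E_k-\dim(E_k\cap U^\perp)$. The hypothesis therefore gives $\dim U\le p\sum_k\dim P_kU$ for all $U$, with equality for $U=E$.

By [16, Theorem 1.15], these conditions imply

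$$\int_E\prod_k\varphi_k(P_kx)^p\,dx\le C$$

for all probability densities $\varphi_k$ on $E_k$. Take $\varphi_k$ to be the density of $P_kX$. The relative entropy of the law of $X$ with respect to the normalized integrand is nonnegative. This gives $h(X)\le p\sum_kh(P_kX)+\log C$. ∎

*Lower bound.* Fix $j$. Let $E=H_j\ominus H_{j-1}$, and let $E_k$ be the projection of $F_k\cap H_j$ onto $E$. For $U\subset E$, this projection maps $F_k\cap(U+H_{j-1})$ onto $U\cap E_k$, with kernel $F_k\cap H_{j-1}$. Hence

$$\sum_k\dim(U\cap E_k)=g(U+H_{j-1})-g(H_{j-1})+\dim U.$$

By the choice of $H_j$, the hypothesis of Lemma 1.1 holds with $\mu=\mu_j$.

Apply that lemma to the conditional law of $\theta_E$ given $(\Pi_n,\theta_{H_{j-1}})$, and average. The entropies are finite by Lemma 3(a). With $x_j=f(H_j)-f(H_{j-1})$, we obtain

$$\sum_k\big[f(E_k+H_{j-1})-f(H_{j-1})\big]\le(1+\mu_j)x_j+C.$$

Since $E_k+H_{j-1}=(F_k\cap H_j)+H_{j-1}$, Lemma 3(b) shows that the $k$-th bracket is at least

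$$f(F_k\cap H_j)-f(F_k\cap H_{j-1})-C.$$

We sum over $j$ and use $\sum_jx_j=\mathcal I$ to get

$$\sum_k\mathcal I_k-\mathcal I\le\sum_j\mu_jx_j+C.$$

By Lemma 3(a), $0\le x_j\le\frac12(\dim H_j-\dim H_{j-1})\log n+C$. The budget gives $\sum_jx_j\le\frac\lambda2\log n$. The slopes are nonnegative and nonincreasing, so $\sum_j\mu_jx_j$ is largest when the $x_j$ are filled in order. It is therefore at most $\frac12\Phi(\lambda)\log n+C$. Lemma 4 now gives the lower bound.

*Upper bound.* Change local coordinates so that $J_k=I$. This changes neither $\mathcal E_n$ nor the $F_k$. Given a subspace $H$, let

$$U_k=\{y\in\mathbb R^{M_k}:V_k^{\mathsf T}y\in H\},$$

which has dimension $\dim(H\cap F_k)$. At each instant $i\ge M+2$, agent $k$ broadcasts the component of $\psi_k(i)$ in $U_k$.

The component of $w_k^o$ in $U_k$ is a linear function of $\theta_H$. The transcript thus depends only on $\theta_H$ and on errors independent of $\theta$. By Lemma 3(a),

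$$\mathcal I=f(H)\le\tfrac12\dim H\,\log n+C.$$

The stacked components of the tasks in the $U_k$ lie in a known subspace of dimension at most $\dim H$. The agents project the messages onto it, and each keeps its own component of $\psi_k(i)$ in $U_k^\perp$. The network error is then an orthogonal projection of $z(i)$ of rank at most

$$\dim H+\sum_k(M_k-\dim U_k)=M-g(H).$$

By (5), $\mathcal E_n\le(M-g(H))\log n+C$.

Finally, use a public coin to choose between consecutive subspaces $H_{j-1}$ and $H_j$. For any $\lambda'\in[0,L]$, this achieves

$$\mathcal I\le\frac{\lambda'}2\log n+C_0,\qquad\mathcal E_n\le\big(M-\Phi(\lambda')\big)\log n+C,$$

with constants independent of $\lambda'$. Take $\lambda'=\lambda-2C_0/\log n$, or stay silent if this number is negative. Since $\Phi$ is Lipschitz, the theorem follows. ∎

## 2. Proof of Proposition 3

The following lemma is the argument of Katz and Tao [17, Section 3], carried out with differential entropy in place of cardinality.

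**Lemma 2.1.** *If a random vector $(X,Y)\in\mathbb R^2$ has finite entropy and second moment, then*

$$5h(X,Y)+h(X-Y)\le4h(X)+4h(Y)+3h(X+Y).$$

*Proof.* All entropies below are finite, by the second-moment bound and subadditivity. Let $T=(X,Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $X$. Then $h(T)=2h(X,Y)-h(X)$. Define

$$\ell_1(T)=(X+Y,X+Y'),\qquad\ell_2(T)=(Y,Y'),\qquad\ell_3(T)=(X+Y,Y').$$

Let $T_0$ have the law of $T$. For $j=1,2,3$, draw $T_j$ from the conditional law of $T$ given $\ell_j(T)=\ell_j(T_{j-1})$. Each $T_j=(X_j,Y_j,Y_j')$ then has the law of $T$.

Each map $T\mapsto(\ell_j(T),X)$ has determinant $\pm1$. The chain rule gives

$$h(T_0,X_1,X_2,X_3)=4h(T)-\sum_{j=1}^3h(\ell_j(T))\ge4h(T)-3h(X+Y)-3h(Y).$$

The relations $\ell_j(T_j)=\ell_j(T_{j-1})$ imply

$$Y_3=X_0+Y_0-X_1+X_2-X_3,\qquad X_3-Y_3'=X_2-Y_3+Y_0-Y_0'.$$

By the first identity, replacing $X_1$ with $Y_3$ preserves the joint entropy. By the second, $(T_0,X_2,Y_3)$ determines $X_3-Y_3'$. Hence

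$$h(T_0,X_1,X_2,X_3)\le h(T)+h(X)+h(Y)+h(X_3\mid X_3-Y_3').$$

The last term equals $h(X,Y)-h(X-Y)$. Comparing the two bounds and substituting for $h(T)$ proves the lemma. ∎

Apply Lemma 2.1 to the conditional law of $(x,y)$ given $\Pi_n$, and average. In the notation of the proof of Theorem 1,

$$h(w_k^o\mid\Pi_n)=\tfrac12(\beta_k-1)\log n+O(1),\qquad h(x,y\mid\Pi_n)=\tfrac12(\beta-2)\log n+O(1).$$

Therefore

$$5\beta+\beta_4\le4\beta_1+4\beta_2+3\beta_3+o(1).$$

With $\Gamma=\beta_1+\beta_2+\beta_3-\beta$, this reads

$$4\Gamma\ge\beta+\beta_3+\beta_4-o(1).$$

Applying (11) with $B=\{1,3\}$ and $B=\{2,3\}$ gives

$$\Gamma\ge\beta-\beta_3-o(1).$$

We add these two inequalities and use $\beta\ge\beta_4-o(1)\ge1-o(1)$ to obtain $5\Gamma\ge3-o(1)$. By (10),

$$\frac{\mathcal E_n}{\log n}\ge2+\beta_4+\Gamma-o(1)\ge\frac{18}5-o(1).\qquad∎$$
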